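\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\lin}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\method}{\textit{Async-HFL}}

\title{Async-HFL Revisited: A Short Convergence Proof for\\ Asynchronous Hierarchical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\method} is a three-tier Federated Learning (FL) algorithm in which the gateways and the cloud both mix stale models into their own. Yu et al.\ derived its convergence theorem through ten lemmas that carry a descent inequality from the devices up to the cloud. In this paper, we prove the theorem with one lemma, a short deterministic induction that is applied once per aggregation tier. The leading term is unchanged, and the residual is explicit and of no larger order than a single summand of the original one. Because the original ``large regularization'' hypothesis is degenerate, we also prove the inequality under a standard alignment condition, which is all that the original proof draws from that hypothesis. This takes one use of the mean value theorem, at the cloud. It produces a smoothness term in the residual, and an example shows that such a term cannot be omitted.
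\end{abstract}

\section{Introduction}

Hierarchical FL places gateways between the devices that hold the data and the cloud that holds the model. In {\method}, introduced by Yu et al.~\cite{yu}, no tier waits: each arriving model is averaged in at once, although it was trained from an outdated starting point. The main theorem of~\cite{yu} bounds the gradient of the global loss $F$ after $H$ cloud epochs, each made of $Z$ gateway epochs of $E$ device steps:
\begin{equation}\label{eq:main}
\min_{0\le h<H}\E\norm{\nabla F(\omega_h)}^2\le\frac{\E[F(\omega_0)-F(\omega_H)]}{\alpha\beta\gamma cHZE}+\Xi .
\end{equation}
Here $\alpha,\beta$ are mixing weights, $\gamma$ is the learning rate, $c>0$ comes from the hypotheses, and the residual $\Xi$ does not depend on $H$.

A proof of~\eqref{eq:main} meets three obstacles:
\begin{itemize}
\item[(C1)] \textbf{Circular staleness}: the size of an update depends on how far the model moved during the delay, and so on the sizes of earlier updates.
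\item[(C2)] \textbf{Nested tiers}: the same circularity occurs again inside every gateway. The original proof follows the loss through each tier and collects error terms at each.
\item[(C3)] \textbf{Location of the gradients}: the algorithm computes gradients at device models, whereas \eqref{eq:main} concerns cloud models.
\end{itemize}

In this paper, we follow displacements through the hierarchy and evaluate the loss only at the cloud. Our contributions are these:
\begin{itemize}
\item One induction, used twice, shows that on every sample path a cloud update is an averaged gradient step plus a small error.
\item We prove the theorem of~\cite{yu} under weaker hypotheses and with a smaller, explicit residual (Theorem~\ref{thm:one}).
\item We prove~\eqref{eq:main} without the large regularization hypothesis (Theorem~\ref{thm:two}), so the simplification does not rest on the degeneracy of that hypothesis.
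\end{itemize}

Section~\ref{sec:related} credits earlier work and Section~\ref{sec:background} fixes the model. Section~\ref{sec:motivation} examines the original hypotheses. Section~\ref{sec:design} states the results, Section~\ref{sec:evaluation} compares them with~\cite{yu}, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proof} contains the whole proof.

\section{Related Work}\label{sec:related}

\textbf{Inexact gradient methods.}
Viewing an algorithm as gradient descent with errors is classical~\cite{bt}. Our alignment condition is that of Bottou et al.~\cite[Assumption 4.3]{bcn} with an additive slack, and FedAT~\cite{fedat} uses a similar condition in FL. Induction over a worst-case delay window is also a familiar device; see, for example,~\cite{faj}.

\textbf{Asynchronous FL.}
The mixing rule and the large regularization hypothesis originate in FedAsync, by Xie et al.~\cite{xie}. The analysis of FedBuff~\cite{fedbuff} applies a descent inequality at the server only, as ours does. FedBuff aggregates model differences, so (C1) does not arise there. For model averaging, Bajpai et al.~\cite{fedraw} split an update into a staleness displacement and a pseudo-gradient, and they assume a bound on the displacement. Lemma~\ref{lem:stale} uses the same split and proves a bound.

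\textbf{Hierarchical FL.}
Wang and Wang~\cite{ww} describe an asynchronous hierarchical algorithm and leave its analysis open. Other schemes are analyzed in~\cite{hiflash,wt}, and Mitra and Ulukus~\cite{mu} build on the bound of~\cite{xie}. The closest work is the appendix of~\cite{yu}, which is the only earlier proof of~\eqref{eq:main} that we know. The delay recursion behind (C1) already appears there, in mean square, and is summed over time in two ways at each tier. Table~\ref{tbl:compare} compares the two proofs.

\begin{table}[ht]
\centering
\caption{The original proof and the present one.}\label{tbl:compare}
\begin{tabular}{lcc}
\toprule
 & \textbf{Yu et al.~\cite{yu}} & \textbf{This paper}\\
\midrule
Lemmas & 10 & 1\\
Tiers with a descent inequality & 3 & 1\\
Control of staleness & four summed recursions & one induction\\
Weak convexity in the aggregation step & used & not used\\
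Constants & implicit & explicit\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}\label{sec:background}

\subsection{Learning Model}

Write $[n]=\{1,\dots,n\}$. Device $i\in[N]$ has a differentiable empirical loss $L^i:\R^d\to\R$. The global loss, called $L_N$ in~\cite{yu}, is $F=\frac1N\sum_iL^i$. A device that downloads $\omega'$ trains on
\[
g^i(\omega;\omega')=L^i(\omega)+\tfrac\rho2\norm{\omega-\omega'}^2,\qquad\rho\ge0.
\]
If the loss is $L$-smooth and $\mu$-weakly convex, then $\nabla F$ is $\Lambda$-Lipschitz with $\Lambda=\max(L,\mu)$.\footnote{This is immediate if smoothness means a Lipschitz gradient. If it means only the quadratic upper bound, as in~\cite{xie}, put $\phi=F+\frac\Lambda2\norm{\cdot}^2$. Then $0\le\phi(y)-\phi(x)-\lin{\nabla\phi(x),y-x}\le\Lambda\norm{y-x}^2$ for all $x,y$. By~\cite[Theorem 2.1.5]{nesterov}, this implies $\norm{\nabla\phi(x)-\nabla\phi(y)}^2\le2\Lambda\lin{\nabla\phi(x)-\nabla\phi(y),x-y}$, which rearranges to the claim.}

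\subsection{System Model}

We use the model analyzed in~\cite{yu}, in which the staleness function is identically $1$, and we index the work by order of arrival. The gateway run merged at cloud epoch $h\in[H]$ starts from a cloud model $\omega_{\tau_h}$, where $0\le\tau_h<h$. Its update number $z\in[Z]$ comes from a device $i_{h,z}$ that started from the run's model number $\zeta_{h,z}$, where $0\le\zeta_{h,z}<z$. With $x$ for device models and $u$ for gateway models, the algorithm is
\begin{align*}
\text{(Device)}&& x_{h,z,e+1}&=x_{h,z,e}-\gamma p_{h,z,e}, & x_{h,z,0}&=u_{h,\zeta_{h,z}},\\
\text{(Gateway)}&& u_{h,z}&=(1-\beta)u_{h,z-1}+\beta x_{h,z,E}, & u_{h,0}&=\omega_{\tau_h},\\
\text{(Cloud)}&& \omega_h&=(1-\alpha)\omega_{h-1}+\alpha u_{h,Z},
\end{align*}
where $\gamma>0$ and $p_{h,z,e}=\nabla g^{i_{h,z}}(x_{h,z,e};x_{h,z,0})$. A \emph{step} is a triple $(h,z,e)$ with $0\le e<E$. Devices and delays may be random and may depend on the models.

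\subsection{The Original Guarantee}\label{sec:original}

Yu et al.\ assume an $L$-smooth, $\mu$-weakly convex loss, the bounds $\norm{\nabla F(\omega)}^2\le V_1$ and $\norm{\nabla g^i(\omega;\omega')}^2\le V_2$ for all $\omega,\omega',i$, and delays $h-\tau_h\le K_c$ and $z-\zeta_{h,z}\le K_g$. They further assume that, for a fixed $c>0$, every step satisfies
\begin{equation}\label{eq:rho}
(1+2\rho+c)V_1\le\bigl(\rho^2-\tfrac\rho2\bigr)\,\E\norm{x_{h,z,e}-x_{h,z,0}}^2 .
\end{equation}
For $\gamma\le1/L$, $\alpha\le K_c^{-3/2}$ and $\beta\le K_g^{-3/2}$, their theorem asserts~\eqref{eq:main}. Collecting the terms at the end of their appendix, the residual $\Xi_0$ is given by
\begin{equation}\label{eq:xi0}
\begin{aligned}
c\,\Xi_0=\cO\Bigl(&\rho\gamma E^2V_2+(\alpha K_c+\beta K_g+\alpha\beta K_cK_g)\sqrt{V_1V_2}+(L+\rho)\gamma\beta^2K_g^2EV_2\\
&+\bigl(\rho+(L+\rho)\alpha^2K_c^2\bigr)(1+\beta^2K_g^2)\,\gamma\beta ZEV_2\Bigr).
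\end{aligned}
\end{equation}

\section{A Motivating Study}\label{sec:motivation}

Three observations explain the form of our statements. The proofs do not depend on them.

\textbf{The literal hypotheses are degenerate.}
A bound on $\nabla g^i(\omega;\omega')$ for all $\omega'$ forces $\rho=0$, and~\eqref{eq:rho} at $e=0$ forces $V_1=0$. Read literally, the theorem therefore concerns a constant $F$. To avoid relying on this, we bound the regularized gradients only where the algorithm computes them, and we ask for~\eqref{eq:rho} at just one step.

\textbf{The original proof needs only alignment.}
Condition~\eqref{eq:rho} enters the argument of~\cite{yu} through a single inequality, used in the form
\begin{equation}\label{eq:used}
\E\lin{\nabla F(x)+\rho(x-x_{h,z,0}),\,p_{h,z,e}}\ge c\,\E\norm{\nabla F(x)}^2,\qquad x=x_{h,z,e}.
\end{equation}
A replacement for that argument should also work from~\eqref{eq:used} alone.

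\textbf{Under alignment alone, (C3) has a cost.}
The last step in~\cite{yu} passes from device gradients to cloud gradients with no error term. This cannot be justified from~\eqref{eq:used}. Take one device, with $F(w)=w^2/2$ for $|w|\le1$ and $F(w)=|w|-1/2$ otherwise, and let $\rho=0$. Then~\eqref{eq:used} holds with $c=1$, and $L=V_1=V_2=1$. Let $H=Z=K_c=K_g=1$, $\omega_0=1$ and $\gamma=2/E\le1$. The device stays in $[0,1]$, so $F(\omega_0)-F(\omega_1)\le\alpha\beta$, and~\eqref{eq:main} requires $\Xi\ge1/2$. Yet~\eqref{eq:xi0} tends to $0$ as $\alpha,\beta\to0$. Once~\eqref{eq:rho} is dropped, the residual thus needs a term such as $L\gamma EV_2$.

\section{Proof Design}\label{sec:design}

\subsection{Overview}

Let $\eta=\alpha\beta\gamma ZE$, and let $\bar p_h$ be the average of the $ZE$ directions $p_{h,z,e}$ of cloud epoch $h$. Without delays, $\omega_h-\omega_{h-1}=-\eta\bar p_h$ exactly. We show that delays at most double the bound on an update at each tier, and that they change this identity by $\cO(\alpha K_c+\beta K_g)\,\eta\sqrt{V_2}$. What remains is a single sequence of inexact gradient steps.

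\subsection{Convergence Analysis}

The first three assumptions are implied by their counterparts in Section~\ref{sec:original}.

\begin{assumption}[Bounded gradients]\label{as:grad}
For all $\omega$ and $i$, $\norm{\nabla F(\omega)}^2\le V_1$ and $\norm{\nabla L^i(\omega)}^2\le V_2$. At every step, $\norm{p_{h,z,e}}^2\le V_2$.
\end{assumption}

The bound on $\nabla L^i$ is the case $\omega'=\omega$ of the original one.

\begin{assumption}[Bounded delay]\label{as:delay}
There are integers $K_c,K_g\ge1$ with $h-\tau_h\le K_c$ and $z-\zeta_{h,z}\le K_g$ for all $h,z$. The weights $\alpha,\beta\in(0,1]$ satisfy $\alpha(K_c-1)\le\frac12$ and $\beta(K_g-1)\le\frac12$.
\end{assumption}

The original weights qualify because $K^{3/2}\ge2(K-1)$: check $K\le3$ directly, and use $\sqrt K\ge2$ otherwise.

\begin{assumption}[Large regularization at one step]\label{as:rho}
For some $c>0$, inequality~\eqref{eq:rho} holds for at least one step.
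\end{assumption}

\begin{theorem}\label{thm:one}
Under Assumptions~\ref{as:grad}--\ref{as:rho}, inequality~\eqref{eq:main} holds with $\Xi=6\rho\gamma EV_2/c$.
\end{theorem}

As the proof shows, even one instance of~\eqref{eq:rho} works by forcing $V_1$ to be small. The statement that describes actual descent is the next one, which replaces Assumption~\ref{as:rho} by a weaker condition.

\begin{assumption}[Alignment]\label{as:align}
For some $c>0$ and $\delta\ge0$, every step satisfies
\[
\E\lin{\nabla F(x_{h,z,e}),p_{h,z,e}}\ge c\,\E\norm{\nabla F(x_{h,z,e})}^2-\delta .
\]
\end{assumption}

Given Assumption~\ref{as:grad}, this follows from~\eqref{eq:used} with $\delta=\rho\gamma EV_2$, and from Assumption~\ref{as:rho} with $\delta=3\rho\gamma EV_2$ (Appendix~\ref{sec:complete}).

\begin{theorem}\label{thm:two}
Let $\nabla F$ be $\Lambda$-Lipschitz. Under Assumptions~\ref{as:grad}, \ref{as:delay} and~\ref{as:align}, inequality~\eqref{eq:main} holds, even with the minimum replaced by the average over $h$, with
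\begin{equation}\label{eq:xi}
c\,\Xi=\delta+\varepsilon\sqrt{V_1V_2}+\Lambda\gamma E(1+6\beta Z)\bigl(V_2+2c\sqrt{V_1V_2}\bigr),
\end{equation}
where $\varepsilon=4\alpha(K_c-1)+2\beta(K_g-1)$.
\end{theorem}

\section{Evaluation}\label{sec:evaluation}

\subsection{Comparison of Residuals}

The residual of Theorem~\ref{thm:one} is bounded by the first summand of~\eqref{eq:xi0}, with an absolute constant. Theorem~\ref{thm:one} therefore contains the theorem of~\cite{yu} for every admissible choice of parameters.

Theorem~\ref{thm:two} also recovers the original order under the conventions of~\cite{yu}. That proof fixes $c$, uses convexity of the regularized loss ($\mu\le\rho$), and absorbs $(L+\rho)V_2$ into $\cO(\rho E^2V_2)$, so its constants depend on $L/\rho$. We may take $V_1\le V_2$, since $\nabla F$ is an average of the $\nabla L^i$. Treating $c$ and $\Lambda/\rho$ as constants, and using either value of $\delta$ above, \eqref{eq:xi} becomes
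\[
c\,\Xi=\cO\bigl(\rho\gamma EV_2+(\alpha K_c+\beta K_g)\sqrt{V_1V_2}+\rho\gamma\beta ZEV_2\bigr).
\]
Each term is at most a term of~\eqref{eq:xi0}, and the first saves a factor $E$.

\subsection{A Non-iid Instance}

The hypotheses of Theorem~\ref{thm:two} hold in the usual sampling model. Let the $L^i$ be any functions with $\Lambda$-Lipschitz gradients of norm at most $G/2$, and let $\gamma\rho\le1$. Fix $\omega_0$ and the delays, and draw the devices $i_{h,z}$ independently and uniformly. Within one device run,
\[
x_{e+1}-x_0=(1-\gamma\rho)(x_e-x_0)-\gamma\nabla L^i(x_e),
\]
so $\rho\norm{x_e-x_0}\le G/2$ by induction. Assumption~\ref{as:grad} follows, with $V_1=G^2/4$ and $V_2=G^2$.

The function $\psi_i=\lin{\nabla F,\nabla L^i-\nabla F}$ is $2\Lambda G$-Lipschitz, and $\E\psi_i(x_0)=0$ because $i$ is independent of $x_0$. Since $\norm{x_e-x_0}\le\gamma EG$,
\[
\E\lin{\nabla F(x_e),p_e}-\E\norm{\nabla F(x_e)}^2=\E\psi_i(x_e)+\rho\,\E\lin{\nabla F(x_e),x_e-x_0}\ge-(2\Lambda+\rho)\gamma EV_2 .
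\]
This is Assumption~\ref{as:align} with $c=1$. If $F$ is bounded below, $\alpha=\beta=\gamma=H^{-1/4}$, and the other parameters are fixed, Theorem~\ref{thm:two} gives $\min_h\E\norm{\nabla F(\omega_h)}^2=\cO(H^{-1/4})$ as $H\to\infty$. We do not claim that this rate is optimal.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem of {\method} follows from one deterministic estimate on stale averaging, applied at the gateway and again at the cloud. No descent inequality is needed below the cloud. The same estimate yields a guarantee under ordinary gradient alignment, where the original regularization hypothesis need not hold.

\appendix
\section{Proof of Theorems~\ref{thm:one} and~\ref{thm:two}}\label{sec:proof}

Assumptions~\ref{as:grad} and~\ref{as:delay} are in force, and every estimate written without an expectation holds on each sample path. Put
\[
G=\sqrt{V_2},\qquad\eta=\alpha\beta\gamma ZE,\qquad\bar p_h=\frac1{ZE}\sum_{z=1}^Z\sum_{e=0}^{E-1}p_{h,z,e}.
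\]

\subsection{Device steps}

Each step has length at most $\gamma G$, so
\begin{equation}\label{eq:device}
\norm{x_{h,z,e}-x_{h,z,0}}\le\gamma EG\qquad(0\le e\le E).
\end{equation}

\subsection{Gateway steps}

\begin{lemma}[Stale averaging]\label{lem:stale}
Let $a>0$ and $a(K-1)\le\frac12$. Suppose that, for $t=1,\dots,T$,
\[
v_t=(1-a)v_{t-1}+a(v_{s_t}+d_t),\qquad\max(0,t-K)\le s_t<t,\qquad\norm{d_t}\le D.
\]
Then $\norm{v_t-v_{t-1}}\le2aD$ and $\norm{v_t-v_{t-1}-ad_t}\le2a^2(K-1)D$ for all such $t$.
\end{lemma}

\begin{proof}
We have $v_t-v_{t-1}-ad_t=-a(v_{t-1}-v_{s_t})$, and $v_{t-1}-v_{s_t}$ is a sum of at most $K-1$ earlier increments (none if $t=1$). By induction, the left side has norm at most $a(K-1)\cdot2aD\le aD$. Adding $\norm{ad_t}\le aD$ gives $\norm{v_t-v_{t-1}}\le2aD$.
\end{proof}

Apply the lemma to $u_{h,0},\dots,u_{h,Z}$, with $a=\beta$, $K=K_g$, $d_z=-\gamma\sum_ep_{h,z,e}$ and $D=\gamma EG$. Summing each conclusion over gateway epochs gives, for $0\le z\le Z$,
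\begin{equation}\label{eq:gateway}
\norm{u_{h,z}-u_{h,0}}\le2\beta\gamma ZEG,\qquad
\norm{\alpha(u_{h,Z}-u_{h,0})+\eta\bar p_h}\le2\beta(K_g-1)\,\eta G.
\end{equation}

\subsection{Cloud steps}

Apply the lemma to $\omega_0,\dots,\omega_H$, with $a=\alpha$, $K=K_c$, $d_h=u_{h,Z}-u_{h,0}$ and $D=2\beta\gamma ZEG$, so that $aD=2\eta G$. Together with~\eqref{eq:gateway}, it gives
\begin{equation}\label{eq:cloud}
\norm{\omega_h-\omega_{h-1}}\le4\eta G,\qquad
\norm{\omega_h-\omega_{h-1}+\eta\bar p_h}\le\varepsilon\eta G,
\end{equation}
where $\varepsilon=4\alpha(K_c-1)+2\beta(K_g-1)$.

\subsection{Completing the proof}\label{sec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
At the step given by Assumption~\ref{as:rho}, let
\[
X=\rho\norm{x_{h,z,e}-x_{h,z,0}}=\norm{p_{h,z,e}-\nabla L^{i_{h,z}}(x_{h,z,e})}.
\]
Then $X\le\rho\gamma EG$ by~\eqref{eq:device}, $X\le2G$ by Assumption~\ref{as:grad}, and $(1+c)V_1\le\E X^2$ by~\eqref{eq:rho}. Hence
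\begin{equation}\label{eq:small}
cV_1\le2\rho\gamma EV_2,\qquad G\sqrt{V_1}\le\rho\gamma EV_2 .
\end{equation}
Since $F$ is $\sqrt{V_1}$-Lipschitz, \eqref{eq:cloud} gives $|F(\omega_0)-F(\omega_H)|\le4H\eta G\sqrt{V_1}\le4H\eta\,\rho\gamma EV_2$. So every cloud model $\omega_k$ satisfies
\[
c\norm{\nabla F(\omega_k)}^2\le2\rho\gamma EV_2\le\frac{F(\omega_0)-F(\omega_H)}{\eta H}+6\rho\gamma EV_2 .
\]
Take expectations and divide by $c$.
\end{proof}

The two implications stated after Assumption~\ref{as:align} are now immediate. By~\eqref{eq:device}, the term of~\eqref{eq:used} that contains $\rho$ is at most $\rho\gamma EV_2$. Under Assumption~\ref{as:rho}, \eqref{eq:small} gives $\lin{\nabla F(x),p}-c\norm{\nabla F(x)}^2\ge-G\sqrt{V_1}-cV_1\ge-3\rho\gamma EV_2$ whenever $\norm p\le G$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix $h$. By the mean value theorem and~\eqref{eq:cloud}, some $\xi$ on the segment from $\omega_{h-1}$ to $\omega_h$ satisfies
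\begin{equation}\label{eq:mvt}
\frac{F(\omega_{h-1})-F(\omega_h)}\eta=\frac{\lin{\nabla F(\xi),\omega_{h-1}-\omega_h}}\eta\ge\lin{\nabla F(\xi),\bar p_h}-\varepsilon G\sqrt{V_1}.
\end{equation}
Assumption~\ref{as:delay} implies $\alpha K_c\le1$, because $K_c=1$ or $K_c\le2(K_c-1)$. By~\eqref{eq:cloud}, both $\xi$ and $\omega_{h-1}$ thus lie within $4K_c\eta G\le4\beta\gamma ZEG$ of $\omega_{\tau_h}=u_{h,0}$. By~\eqref{eq:device} and~\eqref{eq:gateway}, they lie within $r=\gamma E(1+6\beta Z)G$ of every device model $x=x_{h,z,e}$ of this epoch. Writing $p=p_{h,z,e}$, we get
\begin{equation}\label{eq:transfer}
\lin{\nabla F(\xi),p}\ge\lin{\nabla F(x),p}-\Lambda rG,\qquad
\norm{\nabla F(x)}^2\ge\norm{\nabla F(\omega_{h-1})}^2-2\Lambda r\sqrt{V_1}.
\end{equation}
Average the first inequality over $(z,e)$ and substitute it into~\eqref{eq:mvt}, which eliminates $\xi$. Take expectations, apply Assumption~\ref{as:align}, and then apply the second inequality of~\eqref{eq:transfer}:
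\[
\frac{\E[F(\omega_{h-1})-F(\omega_h)]}\eta\ge c\,\E\norm{\nabla F(\omega_{h-1})}^2-\Bigl(\delta+\varepsilon G\sqrt{V_1}+\Lambda r\bigl(G+2c\sqrt{V_1}\bigr)\Bigr).
\]
The last bracket is $c\,\Xi$ from~\eqref{eq:xi}. Average over $h\in[H]$, so that the left side telescopes, and divide by $c$.
\end{proof}

\end{document}
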